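\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE \bf Quadratic stabilization of bilinear systems using gain-scheduling:\\ How many copies of the state are needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much can be gained by replacing the gain-scheduling controller of Str\"asser, Berberich, and Allg\"ower for discrete-time bilinear systems with an arbitrary linearly bounded static state feedback.
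Controllers are compared by the ellipsoids that they certify with an exponentially decreasing quadratic Lyapunov function.
The order of a rational controller is the number of copies of the state in its linear fractional representation.
For one input, order one is optimal up to a constant: if any feedback certifies an ellipsoid with some quadratic performance, then an explicit controller of order one certifies this ellipsoid scaled by $1/3$, with the same performance.
The constant cannot be raised above $4/5$.
For two inputs, no fixed order achieves any constant.
For every $n$, we construct a system with $N=4n+6$ states which is globally quadratically stabilized by a controller of order $N+2$, while no controller of order $n$ certifies an ellipsoid containing a prescribed ball.
\end{abstract}

\section{INTRODUCTION}
The input gain of a bilinear system depends on the state, and compensating for this dependence leads naturally to rational feedback laws.
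The designer then has to decide how complex the rational function should be.
In the robust control framework, this complexity is the number of copies of the state in a linear fractional representation (LFR) of the controller, which we call its order.

Several controller classes are in use for discrete-time bilinear systems.
Linear state feedback can be designed via linear matrix inequalities (LMIs), e.g., based on Petersen's lemma~\cite{khlebnikov}.
Str\"asser, Berberich, and Allg\"ower~\cite{source} use gain-scheduling to obtain a rational controller whose order equals the number of inputs, and they propose more general rational controllers as future work.
Such controllers can be designed by sum-of-squares (SOS) optimization~\cite{vatani,sos,xie}, and the tutorial~\cite{tutorial} lists them as the less conservative alternative.
These works give sufficient conditions, which do not bound what a controller class loses.
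Results of that kind are known in neighboring settings.
If stability is certified by a scaled small-gain test, then a gain-scheduling controller needs no more copies of the parameter than the plant~\cite{packard}.
For continuous-time linear systems with one input, an ellipsoid which is contractive under saturated linear feedback is also contractive under a linear feedback that does not saturate on it~\cite{hulin}.
For homogeneous continuous-time bilinear systems with one input, a quadratic control Lyapunov function implies that a constant input is stabilizing~\cite{hanna}.

Our contribution is to compare the controller class of~\cite{source} with arbitrary static state feedback.
The comparison uses quadratic Lyapunov functions and the true bilinear dynamics, so it does not depend on a choice of multipliers or on an SOS relaxation.
For one input, the class of~\cite{source} recovers every certifiable ellipsoid up to the factor $1/3$, in any state dimension and without loss of quadratic performance.
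No factor above $4/5$ is possible.
For two inputs and $N$ states, the worst-case order needed to recover any fixed fraction is $\Theta(N)$.
To our knowledge, neither a constant-factor guarantee nor an order lower bound was known for this problem.

Section~\ref{sec:setting} defines the setting.
Sections~\ref{sec:one} and~\ref{sec:two} treat one and two inputs, respectively.
Section~\ref{sec:examples} contains two planar examples, and Section~\ref{sec:conclusion} collects open questions.

\paragraph*{Notation}
The Euclidean norm is $\|\cdot\|$, the closed ball of radius $r$ around the origin is $\cB_r$, and $\otimes$ is the Kronecker product.
For a quadratic form $a$, we write $a(v,v')$ for the associated symmetric bilinear form.
We identify $\C$ with $\R^2$, and state and input dimensions are always real dimensions.

\section{RATIONAL CONTROLLERS FOR BILINEAR SYSTEMS}\label{sec:setting}
We first fix the guarantee by which controllers are compared (Section~\ref{sec:problem}) and then define their order (Section~\ref{sec:order}).

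\subsection{Problem setting}\label{sec:problem}
As in~\cite{source}, the plant is
\begin{equation}\label{eq:plant}
    z_+ = Az + G(z)u, \quad G(z)=B_0+\tilde B(I_m\otimes z),
\end{equation}
with $z\in\R^N$ and $u\in\R^m$.
For performance specifications, we add $B_pw_p$ to $z_+$ and consider the output
\[
    z_p = C_pz + D_{p,u}u + \tilde D_{p,uz}(u\otimes z) + D_{p,w}w_p
\]
with the supply rate $s=w_p^\top Q_pw_p+2w_p^\top S_pz_p+z_p^\top R_pz_p$, where $R_p\succeq0$.
An ellipsoid is a set $\cE=\{z\mid V(z)\leq1\}$ with $V(z)=z^\top P^{-1}z$ and $P\succ0$.

\begin{definition}\label{def:certify}
A feedback $u=\mu(z)$ \emph{certifies} $\cE$ if there is $\varepsilon>0$ such that, for all $z\in\cE$,
\begin{equation}\label{eq:decrease}
    V(z_+)-V(z)\leq-\varepsilon(\|z\|^2+\|u\|^2).
\end{equation}
It certifies $\cE$ \emph{with performance} $s$ if there are $\lambda,\varepsilon>0$ such that, for all $z\in\cE$ and all $w_p$,
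\begin{equation}\label{eq:dissipation}
    V(z_+)-V(z)+\lambda s\leq-\varepsilon\|(z,u,w_p)\|^2.
\end{equation}
\end{definition}

Condition~\eqref{eq:decrease} says that $V$ decreases exponentially and that $\|\mu(z)\|$ is bounded by a multiple of $\|z\|$.
No further regularity of $\mu$ is required.
The designs in~\cite[Thms.~4 and~8]{source} derive their guarantees from~\eqref{eq:decrease} and~\eqref{eq:dissipation}, respectively.

\subsection{Order of a controller}\label{sec:order}
\begin{definition}
A \emph{controller of order $n$} on a set $\Omega\subseteq\R^N$ is a feedback of the form
\begin{equation}\label{eq:controller}
    u=C\xi,\qquad \xi=Kz+K_w(I_n\otimes z)\xi,\qquad \xi\in\R^n,
\end{equation}
where $E(z)=I-K_w(I_n\otimes z)$ is invertible for all $z\in\Omega$.
\end{definition}

When such a controller certifies $\cE$, we only require $\Omega=\cE$.
Order $n$ includes all lower orders.
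The controller of~\cite{source} is the case $n=m$, $C=I$.
An upper bound on the required order follows from the classical weighted one-step-ahead controller (cf.~\cite{goodwin}).

\begin{proposition}\label{prop:upper}
If some feedback satisfies~\eqref{eq:decrease} on a set $\Omega$, then so does a controller of order $N+m$, with the same $V$ and $\varepsilon$.
\end{proposition}
\begin{proof}
Let $u$ minimize $V(Az+G(z)u)+\varepsilon\|u\|^2$.
Then~\eqref{eq:decrease} holds on $\Omega$, and $u$ is determined by
\[
    \begin{bmatrix}\varepsilon I & G(z)^\top P^{-1}\\ -G(z) & I\end{bmatrix}
    \begin{bmatrix}u\\ z_+\end{bmatrix}
    =\begin{bmatrix}0\\ Az\end{bmatrix}.
\]
The matrix is affine in $z$, and it is invertible because $\varepsilon I+G^\top P^{-1}G\succ0$.
Multiplying by its inverse at $z=0$ gives~\eqref{eq:controller} with $\xi=(u,z_+)$.
\end{proof}

\section{SYSTEMS WITH ONE INPUT}\label{sec:one}
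We prove a lemma on quadratic forms in Section~\ref{sec:finsler} and apply it to bilinear systems in Section~\ref{sec:orderone}.

\subsection{A local Finsler lemma}\label{sec:finsler}
Finsler's lemma and the S-lemma with equality~\cite{xia} provide a constant multiplier for a quadratic equality constraint under a global hypothesis.
In the next lemma, the hypothesis is only local, and the multiplier is a ratio of affine functions.
As in the approximate S-lemma~\cite{bental}, the price is a scaling factor.

\begin{lemma}\label{lem:finsler}
Let $a,c$ be quadratic forms and $b$ a linear form on $\R^d$.
Let $\ip{\cdot}{\cdot}$ be a positive semidefinite symmetric bilinear form with seminorm $\nu(v)=\ip{v}{v}^{1/2}$.
Suppose that
\begin{equation}\label{eq:hyp}
    v\neq0,\ a(v)\geq0 \quad\Longrightarrow\quad |c(v)|<|b(v)|\,\nu(v).
\end{equation}
Then there are $k,\ell\in\R^d$ and $\delta>0$ such that $\nu(v)\leq1/3$ implies $\delta\leq1+\ip{\ell}{v}\leq2$ and $D(v)\geq\delta\|v\|^2$, where
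\[
    D(v)=\ip{k}{v}\,(b(v)+c(v))-(1+\ip{\ell}{v})\,a(v).
\]
\end{lemma}
\begin{proof}
If $a$ is negative definite, take $k=\ell=0$.
Otherwise, replace $a$ by $a+\epsilon\|\cdot\|^2$ and $\nu$ by $(1-\epsilon)\nu$.
By compactness of the unit sphere,~\eqref{eq:hyp} persists for small $\epsilon>0$, and now $a$ takes a positive value.
It suffices to find, for the modified data, $k$ and $\ell$ with $\nu(\ell)\leq3$ and $D(v)\geq0$ whenever $\nu(v)\leq1/3$.
The same two linear forms then satisfy the claim for the original data with $\delta=\epsilon^2$.

\emph{Part I: Coordinates.}
By~\eqref{eq:hyp}, neither $\nu$ nor $b$ vanishes at a nonzero point of the closed cone $\{a\geq0\}$.
Hence, $\nu$ attains a positive minimum on $\{a=1\}$ at some point $e$.
Multiplying $a$ by a positive constant, or $(b,c)$ by a nonzero constant, only rescales $k$.
After rescaling $e$ as well, we may thus assume $a(e)=b(e)=\nu(e)=1$.
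The optimality condition for $e$ is $\ip{e}{\cdot}=a(e,\cdot)$.

Let $X$ be the kernel of this linear form.
Then $a$ is negative definite on $X$.
Otherwise, $a\geq0$ would hold on a plane, and every plane contains a nonzero vector with $b=0$.
Equip $X$ with the inner product $x\cdot x'=-a(x,x')$ and its norm $|x|$.
For $v=te+x$ with $x\in X$, we have
\[
    a=t^2-|x|^2,\quad b=t+\theta\cdot x,\quad \nu(v)^2=t^2+\nu(x)^2
\]
for some $\theta\in X$.
Here $|\theta|<1$, since otherwise $v=e-\theta/|\theta|^2$ violates~\eqref{eq:hyp}.

\emph{Part II: Decomposition of $c$.}
Set $\gamma=c(e)$, so that $|\gamma|<1$.
With $q(x)=2c(e,x)$ and $h(x)=c(x)+\gamma|x|^2-q(x)\,\theta\cdot x$,
\begin{equation}\label{eq:decomp}
    c(v)=\gamma a(v)+q(x)b(v)+h(x).
\end{equation}
For $x\neq0$, define
\[
    \sigma(x)=(|x|^2+\nu(x)^2)^{1/2},\qquad R=|x|^2-(\theta\cdot x)^2.
\]
At the two points $v=\pm|x|e+x$, we have $a=0$, $\nu=\sigma(x)$, and $b=b_\pm:=\theta\cdot x\pm|x|$.
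Thus,~\eqref{eq:hyp} and~\eqref{eq:decomp} give
\[
    |q(x)+h(x)/b_\pm|\leq\sigma(x).
\]
Since $b_-<0<b_+$ and $1/b_+-1/b_-=2|x|/R$, it follows that
\begin{equation}\label{eq:qh}
    |q(x)|\leq\sigma(x),\qquad |h(x)|\leq\sigma(x)R/|x|.
\end{equation}
Representing $q$ in the inner product of $\sigma$ yields $p\in X$ with
\[
    q(x)=p\cdot x+\ip{p}{x},\qquad |p|^2+\nu(p)^2\leq1.
\]

\emph{Part III: The multiplier.}
Choose
\begin{equation}\label{eq:kl}
    k=2e,\qquad \ell=(2\gamma-p\cdot\theta)e+p.
\end{equation}
Then $\nu(\ell)\leq2+((p\cdot\theta)^2+\nu(p)^2)^{1/2}\leq3$.
Let
\[
    Q=2tb-a=t^2+2t\,\theta\cdot x+|x|^2\geq0.
\]
Substituting~\eqref{eq:decomp} and~\eqref{eq:kl} into $D$ gives
\begin{equation}\label{eq:D}
    D=Q+\ip{p}{x}Q+t\,p\cdot(2bx+a\theta)+2th(x).
\end{equation}
Using $|x|^2=t^2-a$ and $\theta\cdot x=b-t$, we find
\[
    |2bx+a\theta|^2=4t^2b^2-4tab+a^2|\theta|^2\leq Q^2.
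\]
The sum of the two middle terms in~\eqref{eq:D} therefore has absolute value at most $(\nu(p)\nu(x)+|p||t|)Q\leq\nu(v)Q$.

The last term in~\eqref{eq:D} vanishes for $x=0$.
For $x\neq0$, we have $Q=b^2+R\geq R$ and
\[
    Q\geq2|t|(|x|-|\theta\cdot x|)\geq|t|R/|x|.
\]
Together with~\eqref{eq:qh}, this shows
\[
    t^2h(x)^2\leq t^2R^2+\nu(x)^2\,\frac{t^2R^2}{|x|^2}\leq\nu(v)^2Q^2.
\]
Hence, $D\geq(1-3\nu(v))Q$, which completes the proof.
\end{proof}

\subsection{Stability and performance with order one}\label{sec:orderone}
\begin{theorem}\label{thm:one}
Let $m=1$.
If some feedback certifies $\cE$, then a controller of order one,
\[
    u=(1-K_wz)^{-1}Kz,
\]
certifies $\frac13\cE$.
If some feedback certifies $\cE$ with performance $s$, then a controller of order one certifies $\frac13\cE$ with performance $s$.
\end{theorem}
\begin{proof}
We prove the second statement, and the first follows by omitting $w_p$ and $z_p$.
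Let $\mu$ satisfy~\eqref{eq:dissipation}.
Set $f=(z_+,z_p)$ and $W=\operatorname{diag}(P^{-1},\lambda R_p)$.
With an auxiliary vector $y$, let $v=(z,w_p,y)$ and
\[
    \Phi=V(z_+)-V(z)+\lambda s-\|y-W^{1/2}f\|^2.
\]
The terms which are quadratic in $f$ cancel.
Moreover, $f$ is a linear function of $(z,w_p)$ plus $u$ times an affine function of $z$.
Hence,
\[
    \Phi=a(v)+u\,(b(v)+c(v))
\]
with quadratic forms $a,c$ and a linear form $b$.
We verify~\eqref{eq:hyp} for $\ip{v}{v'}=z^\top P^{-1}z'$.

At $z=0$, $w_p=0$, the left-hand side of~\eqref{eq:dissipation} is nonnegative, so $\mu(0)=0$.
For $z=0$ and $u=0$, we then obtain $a(v)\leq-\varepsilon\|w_p\|^2-\|y-W^{1/2}f\|^2$, which is negative unless $v=0$.

Now let $v\neq0$ and $a(v)\geq0$.
Then $z\neq0$, and we may scale $v$ such that $\nu(v)=1$.
For $0<|t|\leq1$ and $u=\mu(tz)$, evaluating $\Phi$ at $tv$ and using~\eqref{eq:dissipation} gives
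\[
    tu\,(b(v)+tc(v))\leq-\varepsilon(t^2\|z\|^2+u^2).
\]
Thus, $u\neq0$ and $|b(v)+tc(v)|\geq2\varepsilon\|z\|$.
By continuity, this bound also holds at $t=0$.
The affine function $t\mapsto b(v)+tc(v)$ therefore has no zero in $[-1,1]$, i.e., $|c(v)|<|b(v)|$.

We apply Lemma~\ref{lem:finsler} and set $u=-\ip{k}{v}/(1+\ip{\ell}{v})$.
This input depends only on $z$ and is a controller of order one on $\frac13\cE$.
On this set, $\Phi\leq-\frac{\delta}{2}\|v\|^2$ for all $w_p$ and $y$, and $|u|$ is bounded by a multiple of $\|z\|$.
Choosing $y=W^{1/2}f$ yields~\eqref{eq:dissipation} for some new $\varepsilon>0$.
Multiplication by $9$ gives the inequality for $9V$, which defines $\frac13\cE$.
\end{proof}

The controller~\eqref{eq:kl} does not depend on $\mu$.
Given $P$, $\lambda$, and a sufficiently small $\epsilon$, it is obtained from a generalized eigenvector $e$ and a linear equation for $p$.
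Theorem~\ref{thm:one} shows that, for one input, no extension of the controller class of~\cite{source} enlarges the certifiable ellipsoids by more than a factor of three.
Some enlargement is possible, even if the controller of order one may use a different Lyapunov function.

\begin{proposition}\label{prop:45}
For every $\beta>4/5$, there is a system~\eqref{eq:plant} with $m=1$, $N=5$ and a ball $\cE$ certified by some feedback, such that no controller of order one certifies an ellipsoid containing $\beta\cE$.
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

\section{SYSTEMS WITH TWO INPUTS}\label{sec:two}
Section~\ref{sec:blind} shows that repeated modes impose input constraints on controllers of low order.
Section~\ref{sec:lower} uses these constraints to prove the lower bound.

\subsection{Directions which the controller ignores}\label{sec:blind}
Let $\K\in\{\R,\C\}$ and $d=\dim_\R\K$.
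Consider a system~\eqref{eq:plant} with state $z=(x,\eta_1,\eta_2)$ in which $x_+$ depends only on $(x,u)$ and
\begin{equation}\label{eq:blocks}
    \eta_{l,+}=\psi_l(u)\,\eta_l,\qquad \eta_l\in\K^{n+1},\quad l=1,2,
\end{equation}
for affine functions $\psi_l:\R^m\to\K$.
We abbreviate $V(x,0,0)$ by $V(x)$.

\begin{lemma}\label{lem:blind}
Suppose that a controller $\mu$ of order $n$ certifies $\cE$.
If $V(x)<1$ and $u=\mu(x,0,0)$, then
\begin{equation}\label{eq:blind}
    |\psi_l(u)|^2-1\leq d\,\frac{V(x)-V(x_+)}{(1-\sqrt{V(x)})^2},\qquad l=1,2.
\end{equation}
\end{lemma}
\begin{proof}
By symmetry, let $l=1$.
Let $\xi$ solve~\eqref{eq:controller} at $(x,0,0)$, and write $\hat\eta=(0,\eta,0)$.
The kernel $S$ of the real-linear map $\eta\mapsto K\hat\eta+K_w(\xi\otimes\hat\eta)$ has codimension at most $n$.
It contains a line $\K\eta$ with $\eta\neq0$, where for $\K=\C$ we use that $S\cap iS$ has real codimension at most $2n$.
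At all states $(x,\omega\eta,0)\in\cE$ with $\omega\in\K$, the same $\xi$ solves~\eqref{eq:controller}, so the input equals $u$.

Let $\omega$ range over $\{\pm1\}$ if $\K=\R$ and over $\{\pm1,\pm i\}$ if $\K=\C$.
Scale $\eta$ such that $\max_\omega V(0,\omega\eta,0)=(1-\sqrt{V(x)})^2$.
By the triangle inequality, all states $(x,\omega\eta,0)$ lie in $\cE$.
The average $\bar V(\eta)$ of $V(0,\omega\eta,0)$ is at least $1/d$ times the maximum, and $\bar V(\psi\eta)=|\psi|^2\bar V(\eta)$ for all $\psi\in\K$.
When we average $V(z_+)\leq V(z)$ over these states, the cross terms cancel and we obtain
\[
    V(x_+)+|\psi_1(u)|^2\bar V(\eta)\leq V(x)+\bar V(\eta).
\]
Since $V(x_+)\leq V(x)$, this implies~\eqref{eq:blind}.
\end{proof}

\subsection{A linear lower bound on the order}\label{sec:lower}
Let $0<\rho<1$, $x,u\in\C$, and $\eta_1,\eta_2\in\C^{n+1}$.
With $t=\re x$, consider
\begin{subequations}\label{eq:hard}
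\begin{align}
    x_+&=\rho\,\mathrm{e}^{i\pi/4}\Big(x+\frac{2t+(t-i)u}{2+i}\Big),\\
    \eta_{1,+}&=\rho\,(1+u)\,\eta_1,\\
    \eta_{2,+}&=\rho\Big(1+\frac{u}{3+i}\Big)\eta_2.
\end{align}
\end{subequations}
This is a real system of the form~\eqref{eq:plant} with $m=2$ and $N=4n+6$.

\begin{theorem}\label{thm:two}
For every $n\geq1$, there are $\rho_0\in(0,1)$ and $r>0$ such that the following holds for~\eqref{eq:hard} with any $\rho\in(\rho_0,1)$.
\begin{enumerate}
    \item A controller of order $N+2$ satisfies~\eqref{eq:decrease} on all of $\R^N$ with $V(z)=\|z\|^2$. In particular, it certifies every ball.
    \item No controller of order $n$ certifies an ellipsoid containing $\cB_r$.
\end{enumerate}
\end{theorem}

Rescaling the state replaces $r$ by any prescribed positive number.
The idea of the proof is that the modes $\eta_l$ confine a controller of order $n$ to the intersection of two discs.
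Along part of a curve in the state space, only one input in this set prevents $V$ from increasing, and this input lies on the boundary of the first disc.
A rational function of bounded degree must then follow that boundary along the rest of the curve, where it leaves the second disc.

\begin{proof}
Define
\[
    U=\Big\{u\in\C \;\Big|\; |1+u|\leq1,\ \Big|1+\frac{u}{3+i}\Big|\leq1\Big\}.
\]
For $u\neq0$ and $\omega=-2/u$, the two constraints are equivalent to
\begin{equation}\label{eq:lens}
    \re\omega\geq1\quad\text{and}\quad\re((3+i)\omega)\geq1,
\end{equation}
respectively.
Further, let $u_*(t)=-2t/(t-i)$, for which $\omega=1-i/t$.

\emph{Part I: Global stabilization.}
Set $u=0$ if $t=0$.
Otherwise, let $\alpha$ be the point of $[0,1]$ closest to $-(2+1/t)/5$, and set
\[
    u=(1+\alpha(2+i))\,u_*(t).
\]
Then $x_+=\rho\,\mathrm{e}^{i\pi/4}(x-2\alpha t)$, so $|x_+|\leq\rho|x|$.
The two real parts in~\eqref{eq:lens} take the following values.
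\begin{itemize}
    \item If $1/t\geq-2$, then $\alpha=0$, and they are $1$ and $3+1/t$.
    \item If $-7\leq1/t\leq-2$, then $\omega=1+2i$, and both are $1$.
    \item If $1/t\leq-7$, then $\alpha=1$, and they are $(3-1/t)/10$ and $1$.
\end{itemize}
Hence, $u\in U$ and $\|z_+\|\leq\rho\|z\|$ for all $z$.
Since $|u|^2\leq40\|z\|^2$, inequality~\eqref{eq:decrease} holds on $\R^N$ with $\varepsilon=(1-\rho^2)/41$.
Proposition~\ref{prop:upper} yields the first claim.

\emph{Part II: Constraints on a controller of order $n$.}
Suppose that the second claim fails.
Then there are $\rho_j\to1$ and controllers $\mu_j$ of order $n$ which certify ellipsoids $\cE_j\supseteq\cB_j$, with Lyapunov functions $V_j$.
Let $u_j(x)=\mu_j(x,0,0)$.
Since $V_j(x)\leq|x|^2/j^2$, Lemma~\ref{lem:blind} gives
\begin{equation}\label{eq:almostU}
    \max\Big\{|1+u_j(x)|,\ \Big|1+\frac{u_j(x)}{3+i}\Big|\Big\}\leq1+o(1)
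\end{equation}
as $j\to\infty$, uniformly for $x$ in bounded sets.

For $t\notin\{-\frac12,0\}$, define
\[
    \chi(t)=t+it\,\frac{2-t}{2t+1},\qquad \tau(t)=\frac{2t+1}{5t},
\]
so that $(t+i)/(2+i)=\tau(t)\chi(t)$.
At $x=\chi(t)$, the closed loop satisfies $x_+=\rho_j\mathrm{e}^{i\pi/4}g_j(t)\,x$ with
\begin{align}
    g_j(t)&=1+\tau(t)\,\frac{t-i}{t+i}\,\big(u_j(x)-u_*(t)\big)\label{eq:g}\\
    &=1+\tau(t)\Big(1+\frac{t-i}{t+i}\,(1+u_j(x))\Big).\nonumber
\end{align}
On $T=\R\setminus[-\frac12,0]$, we have $\tau>0$.
The second expression and~\eqref{eq:almostU} therefore imply
\begin{equation}\label{eq:reg}
    \re g_j(t)\geq1-o(1),
\end{equation}
uniformly on compact subsets of $T$.

\emph{Part III: The Lyapunov function becomes round.}
Up to a positive factor, $V_j(x)$ equals
\[
    \beta_j|x|^2+(1-\beta_j)\big(\im(\bar e_jx)\big)^2
\]
with $\beta_j\in(0,1]$ and $e_j\in\C$, $|e_j|=1$.
Passing to a subsequence, let $\beta_j\to\beta$ and $e_j\to e$.
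We show that $\beta=1$.

The slope $(2-t)/(2t+1)$ of the line $\R\chi(t)$ maps $T$ homeomorphically onto the open set $J=(-\infty,2)\setminus\{-\frac12\}$.
Suppose first that the slope of $\R e$ lies in $J$.
Then, for large $j$, there are $t_j\to t\in T$ with $\chi(t_j)\in\R e_j$.
With $g_j=g_j(t_j)$, the inequality $V_j(x_+)\leq V_j(x)$ at $x=\chi(t_j)$ reads
\[
    \rho_j^2\Big(\beta_j|g_j|^2+(1-\beta_j)\big(\im(\mathrm{e}^{i\pi/4}g_j)\big)^2\Big)\leq\beta_j.
\]
In particular, $\rho_j|g_j|\leq1$, which together with~\eqref{eq:reg} gives $g_j\to1$.
In the limit, $\beta+(1-\beta)/2\leq\beta$, i.e., $\beta=1$.

Otherwise, the slope of $\R e$ lies in $\{-\frac12\}\cup[2,\infty]$.
The slope of $\R\,\mathrm{e}^{i\pi/4}e$ then lies in $\{\frac13\}\cup[-3,-1]\subset J$.
Hence, there are $t_j\to t\in T$ with $\chi(t_j)\in\R\,\mathrm{e}^{i\pi/4}e_j$.
At these points, $V_j(x_+)\leq V_j(x)$ reads
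\[
    \rho_j^2\Big(\beta_j|g_j|^2+(1-\beta_j)(\re g_j)^2\Big)\leq\frac{1+\beta_j}{2}.
\]
By~\eqref{eq:reg}, the left-hand side is at least $1-o(1)$, so again $\beta=1$.

\emph{Part IV: Continuation.}
For any fixed $t\in T$, the decrease of $V_j$ gives $\beta_j\rho_j^2|g_j(t)|^2\leq1$ for large $j$.
By Part~III and~\eqref{eq:reg}, we obtain $g_j(t)\to1$.
Thus,~\eqref{eq:g} shows
\begin{equation}\label{eq:limit}
    u_j(\chi(t))\to u_*(t)\qquad\text{for all } t\in T.
\end{equation}

Multiply~\eqref{eq:controller} at $z=(\chi(t),0,0)$ by $2t+1$.
This gives a linear system for $\xi$ whose coefficients are polynomials in $t$ of degree at most two.
By Cramer's rule, $u_j(\chi(t))=p_j(t)/q_j(t)$ with polynomials of degree at most $2n$, where $q_j(t)\neq0$ whenever $(\chi(t),0,0)\in\cE_j$.
Normalize the joint coefficient vector of $(p_j,q_j)$ to unit length and pass to a subsequence with limit $(p,q)\neq(0,0)$.
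By~\eqref{eq:limit}, the identity $(t-i)p(t)=-2tq(t)$ holds on $T$, and hence for all $t$.
In particular, $q$ is not the zero polynomial.

Choose $t\in(-\frac12,0)$ with $q(t)\neq0$.
Then $u_j(\chi(t))\to u_*(t)$ for this $t$ as well, and~\eqref{eq:almostU} implies $u_*(t)\in U$.
However, $\re((3+i)(1-i/t))=3+1/t<1$, which contradicts~\eqref{eq:lens}.
\end{proof}

For two inputs and $N=4n+6$, the worst-case order needed to recover any fixed fraction of a certifiable ellipsoid thus lies between $(N-2)/4$ and $N+2$.
This holds although the LFR of the plant contains only two copies of the state.

\begin{remark}
The order should be distinguished from the polynomial degree.
The controller in Proposition~\ref{prop:upper} has numerator and denominator of degree at most $2m$.
For~\eqref{eq:hard}, degree four therefore suffices.
Moreover, the proof of Theorem~\ref{thm:two} uses modes close to the unit circle and gives no explicit value of $\rho_0$.
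\end{remark}

\section{EXAMPLES}\label{sec:examples}
The first example shows that the guarantee of Theorem~\ref{thm:one} is not attained by the existing design conditions.
The second shows that the controller class of~\cite{source} can fail for two inputs without any slow modes, and beyond quadratic Lyapunov functions.

\begin{example}
Consider $z_{1,+}=z_1+(1+z_2)u$ and $z_{2,+}=0$.
The conditions in~\cite[Thm.~4]{source} and~\cite[Thm.~2]{sos} produce a feedback $u=K(z)z$ for which $A+G(z)K(z)$ is Schur stable at every point of the guaranteed region.
At $z=(0,-1)$, this matrix equals $\operatorname{diag}(1,0)$, so neither condition covers $\cB_1$.

On the other hand, the feedback
\[
    u=-\frac{z_1(1+z_2)}{1+(1+z_2)^2}
\]
satisfies $|u|\leq|z_1|$ and gives $z_{1,+}=z_1/(1+(1+z_2)^2)$.
Thus, $\|z_+\|\leq\frac45\|z\|$ if $|z_2|\leq\frac12$, and $\|z_+\|^2\leq\|z\|^2-\frac14$ otherwise.
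This feedback certifies every ball.
By Theorem~\ref{thm:one}, every ball is also certified by some controller of the form used in~\cite{source}.
\end{example}

\begin{example}
Let $N=m=2$ and
\[
    z_+=2(z-\bar z)+(1+\bar z)u,\qquad z,u\in\C.
\]
The feedback $u=-2(z-\bar z)/(1+\bar z)$, with $u=0$ at $z=-1$, achieves $z_+=0$ and $|u|\leq8|z|$.
By Proposition~\ref{prop:upper}, a controller of order four certifies every ball.

However, no controller of order two on a compact convex set $\Omega$ with $0$ and $-2$ in its interior renders $\Omega$ invariant.
Indeed, the dynamics imply
\[
    (1+\bar z)(u-2)=2\Big(\frac{z_+-2}{2}-z\Big).
\]
If $\Omega$ is invariant, then $(z_+-2)/2$ is an interior point, so the right-hand side has winding number $1$ along $\partial\Omega$.
Since $1+\bar z$ has winding number $-1$, the factor $u-2$ has winding number $2$.
In particular, $C$ is invertible.
With $\xi_0$ defined by $C\xi_0=2$,
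\[
    u-2=CE(z)^{-1}\big(Kz-E(z)\xi_0\big).
\]
The matrix $CE(z)^{-1}$ is invertible on all of $\Omega$, and the last factor is affine in $z$.
The winding number of $u-2$ is therefore $0$ or $\pm1$, a contradiction.
\end{example}

\section{CONCLUSION}\label{sec:conclusion}
We bounded the benefit of general static state feedback over the gain-scheduling controllers of~\cite{source} in terms of ellipsoids certified by quadratic Lyapunov functions.
For one input, the worst-case enlargement factor lies between $5/4$ and $3$, and the upper bound also holds under a quadratic performance specification.
For two inputs, it is infinite for every fixed order, and the worst-case required order grows linearly with the state dimension.

The exact constant for one input remains open.
Theorem~\ref{thm:one} also takes the Lyapunov matrix as given, and it would be useful to combine it with an efficient search for this matrix.
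Finally, our lower bounds concern certified sets, which may be smaller than the full region of attraction.

\appendix
\subsection{Proof of Proposition~\ref{prop:45}}
Choose $\varrho<1$ such that $r=\beta\varrho>4/5$.
For small $h>0$, consider the system with $x\in\R$, $\eta_1,\eta_2\in\R^2$, the dynamics~\eqref{eq:blocks}, and
\begin{gather*}
    x_+=x+h(x+u),\\
    \psi_1(u)=u,\qquad \psi_2(u)=1-h^2u-h^3.
\end{gather*}
We show that, for all sufficiently small $h$, some feedback certifies $\cB_\varrho$, whereas no controller of order one certifies an ellipsoid containing $\cB_r$.

1) Let $u$ be the point of $[-1,1]$ closest to $-2x$.
On $\cB_\varrho$, we have $|x|\leq|u|\leq2|x|$, $|x+u|\leq|x|$, and $0\leq\psi_2(u)\leq1+hu^2/4$.
Hence,
\[
    \|z_+\|^2-\|z\|^2\leq2h\Big[x^2+xu+\frac{u^2}{4}(\varrho^2-x^2)\Big]+2h^2x^2.
\]
With $\varrho$ replaced by $1$, the bracket equals $-x^4$ for $|x|\leq\frac12$ and $(3|x|-1)(|x|-1)/4\leq0$ otherwise.
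The bracket is therefore at most $-(1-\varrho^2)x^2/4$.
For small $h$, the right-hand side is thus bounded above by a negative multiple of $x^2$.
This proves~\eqref{eq:decrease} on the part of $\cB_\varrho$ where $|x|\geq h/4$.
If $|x|\leq h/4$, then $x_+=(1-h)x$, $|\psi_1|\leq h/2$, and $|\psi_2|\leq1-h^3/2$, so~\eqref{eq:decrease} holds there as well.

2) Suppose that, along a sequence $h\to0$, controllers of order one certify ellipsoids containing $\cB_r$.
On the $x$-axis, they have the form $u=-\kappa_hx/(1+l_hx)$ with $|l_h|<1/r$, and $V(x)=x^2/r_h^2$ with $r_h\geq r$.
Since $0\leq x^2-x_+^2\leq-2hx(x+u)$, Lemma~\ref{lem:blind} gives, for $|x|<r$,
\begin{equation}\label{eq:app}
    \max\{\psi_1(u)^2,\psi_2(u)^2\}-1\leq\frac{-2hx(x+u)}{(r-|x|)^2}.
\end{equation}
Fix $x_0\in(0,r)$ and choose $x=\pm x_0$ with $l_hx\leq0$, so that $|u|\geq|\kappa_h|x_0$.
The bound on $\psi_1$ in~\eqref{eq:app} yields $\limsup|u|\leq1$.
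Since $x_0$ was arbitrary, a subsequence of $\kappa_h$ converges to some $\kappa$ with $|\kappa|r\leq1$.

Next, insert $x=hy$ for fixed $y\in\R$ into the bound on $\psi_2$.
Dividing by $2h^3$ and letting $h\to0$ gives
\[
    \kappa y-1\leq(\kappa-1)y^2/r^2\qquad\text{for all } y\in\R.
\]
Large $|y|$ shows $\kappa\geq1$, and $y=2/\kappa$ shows $\kappa\geq1+\sigma^2/4$, where $\sigma=\kappa r\in(0,1]$.
Therefore,
\[
    r=\frac{\sigma}{\kappa}\leq\frac{4\sigma}{4+\sigma^2}\leq\frac45,
\]
which contradicts the choice of $r$. \qed

\end{document}
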